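# The Exact Minimax Residual of Error Feedback at a Given Bit Rate in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of training with compressed gradients rests on bounding the *residual*, the accumulated difference between the true and the applied gradients. For a compressor with variance factor $\gamma$, Abdi and Fekri bounded its mean square by $\gamma(\gamma+1)$ using weighted error feedback. We determine how far this can be improved by any causal scheme that has shared randomness and sends an expected $R$ bits per coordinate, with $\gamma=1/(4^R-1)$. The gradients have second moment at most one, and the squared residual is averaged over time.

First, for one worker whose gradients do not depend on the scheme's randomness, we find the optimum at every rate in the limit of high dimension. It is strictly below $\gamma(\gamma+1)$. For large $\gamma$ it is asymptotic to $\kappa\gamma^2$, where $\kappa\approx0.748$ is given by an elliptic integral. Second, this gain disappears with many workers. With $P$ workers, no scheme, biased or not, does better than $\frac{\sqrt P-1}{\sqrt P+1}$ times the value $\gamma(\gamma+1)/P$ of weighted error feedback. Finally, if a single worker's gradients may react to past outputs, the other bound of Abdi and Fekri, asymptotic to $4\gamma^2$, is optimal. All lower bounds hold in every dimension.

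## 1 Introduction

Workers in distributed training often compress their gradients to a fraction of a bit per parameter. The model then deviates from the uncompressed update by the step size times the residual. Error feedback keeps the residual bounded by adding past compression errors to later messages. It is only one of many causal ways to spend the bits, and we ask how small the residual can be made. Two lines of work bear on this question.

**Error Feedback-** The technique goes back in this setting to (Seide et al. 2014) and was analyzed in (Stich, Cordonnier, and Jaggi 2018; Karimireddy et al. 2019). Abdi and Fekri (2020) added a forgetting factor. For the unbiased and MMSE versions of their Quantized Compressive Sampling (QCS), their Lemma 4 and Remark 2 give the residual bounds

$$\eta_u(\gamma)=\gamma(\gamma+1),\qquad \eta_m(\gamma)=\frac{\gamma}{(\sqrt{\gamma+1}-\sqrt\gamma)^2}.\tag{1}$$

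Later tight analyses concern particular feedback algorithms (Berg Thomsen, Taylor, and Dieuleveut 2026). Sharp bit bounds are known for compressing one vector (Albasyoni et al. 2020) and for unbiased aggregation in one round (Zhang et al. 2022).

**Causal Source Coding-** For Gaussian sources with known statistics, causal coding is well understood (Derpich and Østergaard 2012; Kostina and Hassibi 2019). The closest work to ours is (Derpich, Østergaard, and Goodwin 2008; Derpich, Østergaard, and Quevedo 2008). It finds the rate needed for a known spectrum when the error is uncorrelated with the source, and attains it by noise shaping. Ordentlich and Erez (2015) prove a minimax property of sigma-delta modulation over band-limited Gaussian sources. Malik, Kostina, and Hassibi (2026) give bounds for rate-limited $H_\infty$ control that match at high rate. Here the source is arbitrary, the scheme may be biased, and the rate may be small.

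**Our Contribution** We solve the minimax problem for one worker in high dimension, giving both a least favorable gradient process and a scheme that attains the bound (Thm. 1). The scheme improves $\eta_u$, on time average, for every unbiased compressor, including Unbiased-QCS. We then prove that weighted error feedback is asymptotically optimal among all schemes as the number of workers grows (Thm. 2). To our knowledge both results are new.

Two simpler results complete the picture. The bound $\eta_u$ is exact for unbiased schemes, which is a minimax form of the result of Derpich et al. The bound $\eta_m$ is exact for adaptive gradients (Thm. 3), by the argument behind the data-rate theorem (Nair and Evans 2004).

### Notations

Bold letters are vectors in $\mathbb R^n$, $\log$ is the natural logarithm, and $h$ is differential entropy. The mean of $f$ over the unit circle is $\langle f\rangle$.

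A *filter* is a function $V(z)=\sum_{j\ge0}V_jz^j$ with real coefficients that is analytic near the closed unit disc. It acts on sequences by $(V\boldsymbol g)_t=\sum_jV_j\boldsymbol g_{t-j}$, where sequences vanish for $t\le0$. We write $\|V\|^2=\langle|V|^2\rangle$ and $\|\boldsymbol g\|_T^2=\sum_{t\le T}\mathbb E\|\boldsymbol g_t\|_2^2$.

A filter is *minimum phase* if $V(0)>0$ and it has no zero in the closed disc. Every positive, even, real-analytic function on the circle equals $|V|^2$ for a unique such $V$, and $\log V(0)=\langle\log|V|\rangle$.

## 2 Problem Statement and Motivation

There are $P$ workers and a server, all sharing a random seed. At iteration $t$, worker $p$ receives $\boldsymbol g_t^p$ and sends a prefix-free binary message. The message may depend on the worker's gradients so far, the seed, and all earlier messages. The server outputs $\widehat{\boldsymbol g}_t$, a function of the seed and the messages so far. Memory and computation are unrestricted. With $\bar{\boldsymbol g}_t$ the average over workers, the residual is

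$$\boldsymbol r_t=\boldsymbol r_{t-1}+\bar{\boldsymbol g}_t-\widehat{\boldsymbol g}_t,\qquad\boldsymbol r_0=\boldsymbol 0 .$$

Inputs satisfy $\mathbb E\|\boldsymbol g_t^p\|_2^2\le1$. A bound $B$ in place of $1$ multiplies all results by $B$. We consider two classes of inputs:

- *Oblivious* inputs are independent of the seed. They may be correlated in any way across time and workers.
- *Adaptive* inputs may also depend on the server's earlier outputs.

A scheme has *rate* $R>0$ on a class if, for every input in the class and every $T$, the first $T$ iterations use at most $nPTR$ bits in expectation. Its *cost* on the class is

$$J=\sup_{\text{inputs}}\ \limsup_{T\to\infty}\frac1T\|\boldsymbol r\|_T^2 .$$

This time average is what enters convergence proofs. A lower bound on $J$ also applies to $\sup_t\mathbb E\|\boldsymbol r_t\|_2^2$. A scheme is *unbiased* if $\mathbb E[\widehat{\boldsymbol g}_t\mid\text{all inputs}]=\bar{\boldsymbol g}_t$ for oblivious inputs. We set $\gamma_R=1/(4^R-1)$.

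A *$(\gamma,\delta)$-compressor* is a random map $\mathcal C$, using fresh randomness at each call, with

$$\mathbb E\,\mathcal C(\boldsymbol v)=\boldsymbol v,\qquad\mathbb E\|\mathcal C(\boldsymbol v)-\boldsymbol v\|_2^2\le\gamma\|\boldsymbol v\|_2^2+\delta .$$

Unbiased-QCS is an example with $\delta=0$. The small term $\delta$ lets us count the bits of the scale factor.

**Example** (Weighted Error Feedback)**.** For one worker, the rule of Abdi and Fekri is $\widehat{\boldsymbol g}_t=\mathcal C(\boldsymbol g_t+\beta\boldsymbol r_{t-1})$. With $\sigma_t^2=\mathbb E\|\boldsymbol r_t\|_2^2$, it gives

$$\sigma_t^2\le\big((1-\beta)^2+\beta^2\gamma\big)\sigma_{t-1}^2+\gamma+2\beta\gamma\,\mathbb E[\boldsymbol g_t^{\mathsf T}\boldsymbol r_{t-1}]+\delta.\tag{2}$$

For oblivious inputs, $\boldsymbol r_t$ has mean zero given the inputs. So the scheme is unbiased and the cross term vanishes. Then $\beta=1/(\gamma+1)$ yields $\sigma_t^2\le\eta_u(\gamma)+(\gamma+1)\delta$. Running the rule independently at $P$ workers divides this by $P$.

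Their MMSE rule is $\widehat{\boldsymbol g}_t=\mathcal C(\boldsymbol g_t+\boldsymbol r_{t-1})/(\gamma+1)$. Even for adaptive inputs it gives $\sigma_t\le\sqrt{\gamma/(\gamma+1)}\,(\sigma_{t-1}+1)+\sqrt\delta$. Hence $\sigma_t^2\le\eta_m(\gamma)+O(\sqrt\delta)$ as $\delta\to0$.

All remaining proofs are in the Supplementary Document below.

## 3 Minimax Residual

### Single Worker

Fix $\eta>0$ and put $x=\eta|1-z|^2$ on the unit circle. For $c>0$, let $Y>\max(1,x)$ be the larger root of

$$(Y-1)(Y-x)=cY,\tag{3}$$

and define

$$\varphi_c=\frac1{2(1-x)}\log\frac{Y-x}{Y-1}=\frac12\int_0^1\frac{du}{Y-1+u(1-x)}.$$

We choose $c=c(\eta)$ as the unique solution of

$$\langle\varphi_c\rangle=I(\eta):=\int_0^1\frac{du}{1-(1-4\eta)u^2},\tag{4}$$

and set $\rho(\eta)=\langle\log(Y/\eta)\rangle$. The function $\rho$ is a decreasing homeomorphism of $(0,\infty)$ (Supp. §3). We may therefore define $\eta_*(\gamma)$ by

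$$\rho(\eta_*(\gamma))=\log(1+1/\gamma).\tag{5}$$

**Theorem 1.** *For one worker and oblivious inputs, the following hold.*

P1. *In every dimension, every scheme of rate $R$ has $J\ge\eta_*(\gamma_R)$.*

P2. *The infimum of $J$ over schemes of rate $R$ tends to $\eta_*(\gamma_R)$ as $n\to\infty$.*

P3. *For all $\gamma>0$, $\eta_*(\gamma)<\eta_u(\gamma)$. As $\gamma\to\infty$,*

$$\frac{\eta_*(\gamma)}{\gamma^2}\to\kappa=\Big(\frac2\pi\int_0^{\pi/2}\sqrt{c_\infty+\sin^2v}\,dv\Big)^2,$$

*where $c_\infty$ is the unique solution of*

$$\int_0^{\pi/2}\frac{\operatorname{arsinh}(\sin v/\sqrt{c_\infty})}{\sin v}\,dv=\frac{\pi^2}4 .$$

Numerically, $c_\infty\approx0.292$ and $\kappa\approx0.748$. At high compression gains, $\eta_u$ can thus be reduced by about a quarter and no more.

### Many Workers

The gain in Thm. 1 comes from accepting a bias. Averaging over workers reduces noise but need not reduce bias, so one expects the gain to fade. The next theorem confirms this, even for nonlinear and interactive schemes.

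**Theorem 2.** *For $P$ workers, oblivious inputs and any dimension, every scheme of rate $R$ has*

$$J\ge\frac1P\max\Big\{\eta_*(\gamma_R),\ \frac{\sqrt P-1}{\sqrt P+1}\,\eta_u(\gamma_R)\Big\}.$$

*Every unbiased scheme of rate $R$ has $J\ge\eta_u(\gamma_R)/P$. Weighted error feedback with a suitable compressor approaches this last value as $n\to\infty$.*

The lower bounds in both theorems come from one inequality. The filter $H$ shapes a Gaussian input, $K$ exploits causality, and $M$ exploits a weak component common to all workers.

**Lemma A.** *Let $H\ne0$, $K$, $M$ be filters with $K(0)=0$. Suppose that $a=H+(1-z)(\overline K+M)$ has no zero on the unit circle and has winding number zero. Then for oblivious inputs, every scheme of rate $R$ and every $\epsilon>0$,*

$$(1+\epsilon)\|H\|^2PJ+\|K\|^2+\Big(1+\frac1{\epsilon P}\Big)\|M\|^2\ \ge\ 4^{-R}e^{\langle\log|a|^2\rangle}.\tag{6}$$

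*For unbiased schemes, both factors containing $\epsilon$ can be replaced by $1$.*

*Remark 1.* The input that gives the $\eta_u$ bounds is autoregressive with pole $\gamma/(\gamma+1)$. This equals $1-\beta$ for the forgetting factor chosen by Abdi and Fekri.

### Adaptive Gradients

**Theorem 3.** *For one worker, adaptive inputs and any dimension, every scheme of rate $R$ has $J\ge\eta_m(\gamma_R)=(2^R-1)^{-2}$. The MMSE rule with a suitable compressor approaches this value as $n\to\infty$.*

*Remark 2.* The inequality $\eta_u<\eta_m$, noted by Abdi and Fekri, therefore compares two input models. The derivation of $\eta_u$ drops the cross term in (2), and no scheme of rate $R$ attains $\eta_u(\gamma_R)$ on adaptive inputs.

## 4 Filtered Error Feedback

The optimal scheme and the least favorable input come from the same construction. Fix $\eta$ and take $c=c(\eta)$. Let $X,W,Z$ be the minimum-phase filters with

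$$|X|^2=Y-1,\qquad|W|^2=Y,\qquad\eta|Z|^2=\frac{Y-x}{Y-1},$$

and define

$$H=\frac{1-z+zZ}{z+\eta(1-z)^2},\qquad E=\frac{1-\eta(1-z)Z}{1-z+zZ},\qquad K=-\frac{zH}Z.$$

Condition (4) is what cancels the poles of $H$.

**Lemma B.** *$H$, $E$ and $K$ are filters, and $H$ is minimum phase. On the unit circle,*

$$\eta-|E|^2=\frac1{|HX|^2},\qquad1-(1-z)E=\frac ZH,\tag{7}$$

$$a:=H+(1-z)\overline K=\frac{ZY}{Y-x},\qquad|a|^2=\frac Y{c\eta}.\tag{8}$$

*Moreover, $\eta\|H\|^2+\|K\|^2=1/c$.*

Algorithm 1 has the standard noise-shaping architecture used by Derpich et al. What is new is the choice of filters.

> **Algorithm 1** Filtered Error Feedback
>
> Set $\eta=\eta_*(\gamma)$, $A=1/(HX)$, $N=W(0)(1-z)/W$ and $U=ZX$.
>
> For $t=1,2,\dots$:
>
> 1. The worker forms $\boldsymbol v_t=(A\boldsymbol g)_t+((N-1)\boldsymbol e)_t$. This uses only past errors, since $N(0)=1$.
> 2. It sends $\widehat{\boldsymbol v}_t=\mathcal C(\boldsymbol v_t)$ and stores $\boldsymbol e_t=\widehat{\boldsymbol v}_t-\boldsymbol v_t$.
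> 3. The server outputs $\widehat{\boldsymbol g}_t=(U\widehat{\boldsymbol v})_t$.

**Lemma C.** *For every $(\gamma,\delta)$-compressor, every oblivious input and every $T$, Algorithm 1 satisfies*

$$\|\boldsymbol r\|_T^2\le\eta_*(\gamma)\|\boldsymbol g\|_T^2+\delta T/\gamma .$$

## 5 Convergence Analysis

During training, the gradients depend on past outputs through the model. We show that the oblivious value still applies when the step size is small. Consider one worker with $\boldsymbol g_t=\nabla f_t(\boldsymbol w_t)$ and $\boldsymbol w_{t+1}=\boldsymbol w_t-\mu\widehat{\boldsymbol g}_t$, starting from a fixed $\boldsymbol w_1$.

**Assumption 1.** *The mini-batch losses $f_t$ have $L$-Lipschitz gradients and are independent of the seed.*

**Assumption 2.** *$\mathbb E\|\boldsymbol g_t\|_2^2\le B$ for all $t$.*

**Theorem 4.** *Run Algorithm 1 with a $(\gamma,0)$-compressor under these assumptions. There is a constant $C$, depending only on $\gamma$, such that for $\mu L\le1/C$,*

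$$\frac1T\|\boldsymbol r\|_T^2\le(\eta_*(\gamma)+C\mu L)B .$$

*If the $f_t$ are also i.i.d. with mean $f\ge f^*$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\boldsymbol w_t)\|_2^2\le\frac{2(f(\boldsymbol w_1)-f^*)}{\mu T}+LB\mu+L^2B\mu^2(\eta_*(\gamma)+C\mu L).$$

*Remark 3.* Linear losses produce every oblivious input, so the lower bound of Thm. 1 applies to training on arbitrary data streams. We do not claim that the second bound of Thm. 4 is an optimal convergence rate. Independent mini-batches have further structure that can be exploited (Stich and Karimireddy 2019).

## 6 Discussions

In high dimension, with $\gamma=\gamma_R$, the optimal costs are as follows.

| Inputs | Schemes | Workers | Optimal $PJ$ | Large $\gamma$ |
|---|---|---|---|---|
| oblivious | all | $P=1$ | $\eta_*$ | $0.748\,\gamma^2$ |
| oblivious | all | $P\to\infty$ | $\eta_u$ | $\gamma^2$ |
| oblivious | unbiased | any $P$ | $\eta_u$ | $\gamma^2$ |
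| adaptive | all | $P=1$ | $\eta_m$ | $4\gamma^2$ |

To approach $\gamma_R$ we use a random codebook of exponential size. With a fast compressor such as QCS, Lemma C holds with that compressor's own $\gamma$. Algorithm 1 filters the whole past, with geometrically decaying weights, and we do not charge for this memory. The exact optimum over all schemes for a fixed $P\ge2$ remains open.

## Supplementary Document

### §1 Proof of Lemma A

Conditioning on a common Gaussian component and applying the entropy power inequality is the method of Oohama (1998) for the CEO problem. See also (Wagner, Tavildar, and Viswanath 2008). We use two published results.

- *Entropy power inequality, in Lieb's form* (Dembo, Cover, and Thomas 1991). Independent vectors with finite entropies and variances satisfy $h(P^{-1/2}\sum_p\boldsymbol\xi^p)\ge P^{-1}\sum_ph(\boldsymbol\xi^p)$.
- *Szegő's theorem for complex symbols* (Böttcher and Silbermann 1999, Ch. 5). Let $a=\sum_{j\in\mathbb Z}a_jz^j$ be smooth and zero-free on the circle, with winding number zero. Then $d_T=|\det(a_{i-j})_{i,j\le T}|$ satisfies $d_T^{1/T}\to e^{\langle\log|a|\rangle}$.

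*The input.* Assume $J<\infty$. By homogeneity we may take $(1+\epsilon)\|H\|^2=1$. Let $\boldsymbol\xi_t^p\sim\mathcal N(0,\boldsymbol I/n)$ and $\boldsymbol s_t\sim\mathcal N(0,\epsilon\boldsymbol I/n)$ be independent of one another and of the seed. Put $\boldsymbol g^p=H(\boldsymbol s+\boldsymbol\xi^p)$, so that $\mathbb E\|\boldsymbol g_t^p\|_2^2\le1$.

Let $\bar{\boldsymbol\xi}$ be the average of the $\boldsymbol\xi^p$, and let $\boldsymbol\zeta=\bar{\boldsymbol\xi}-\boldsymbol s/(\epsilon P)$. Then $\boldsymbol\zeta$ is uncorrelated with every $\boldsymbol s+\boldsymbol\xi^p$, hence independent of the inputs and the seed. Also $\mathbb E\|\boldsymbol\zeta_t\|_2^2=(1+\frac1{\epsilon P})/P$.

*An auxiliary sequence.* Fix $T$, and replace $\bar{\boldsymbol\xi}_t$ and $\boldsymbol\zeta_t$ by zero outside $1\le t\le T$. For $0\le t\le T$ define

$$\boldsymbol u_t=\boldsymbol r_t+\sum_{j\ge1}K_j\bar{\boldsymbol\xi}_{t+j}+\sum_{j\ge0}M_j\boldsymbol\zeta_{t-j}.$$

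The second term is centered and independent of the other two, because the scheme is causal. The third is centered and independent of the first. Therefore

$$P\sum_{t=0}^T\mathbb E\|\boldsymbol u_t\|_2^2\le S_T:=P\|\boldsymbol r\|_T^2+(T+1)\Big(\|K\|^2+\big(1+\tfrac1{\epsilon P}\big)\|M\|^2\Big).$$

Let $\boldsymbol y_t=\sqrt P(\boldsymbol u_t-\boldsymbol u_{t-1})$ for $1\le t\le T$. The $T\times(T+1)$ difference matrix has Gram determinant $T+1$. So it is a matrix with orthonormal rows followed by a square matrix of determinant $\sqrt{T+1}$. The Gaussian maximum-entropy bound gives

$$h(\boldsymbol y)\le\frac n2\log(T+1)+\frac{nT}2\log\frac{2\pi eS_T}{nT}.\tag{9}$$

*A lower bound on the entropy.* Let $\mathcal G$ consist of $\boldsymbol s$, the seed and the messages up to time $T$. The entropy of the messages given the seed is at most their expected length. Hence, over times $1,\dots,T$,

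$$h(\boldsymbol\xi^1,\dots,\boldsymbol\xi^P\mid\mathcal G)\ge\frac{nPT}2\log\frac{2\pi e\,4^{-R}}n .$$

Given $\boldsymbol s$ and the seed, the tuples $(\boldsymbol\xi^1,\dots,\boldsymbol\xi^P)$ that produce a given transcript form a product set. So the $\boldsymbol\xi^p$ are independent given $\mathcal G$, and the entropy power inequality yields

$$h(\sqrt P\,\bar{\boldsymbol\xi}\mid\mathcal G)\ge\frac{nT}2\log\frac{2\pi e\,4^{-R}}n .$$

By construction, $\boldsymbol y_t$ equals $\sqrt P\sum_{j=1}^Ta_{t-j}\bar{\boldsymbol\xi}_j$ plus a function of $\mathcal G$. Thus $h(\boldsymbol y)\ge n\log d_T+h(\sqrt P\,\bar{\boldsymbol\xi}\mid\mathcal G)$. Comparing with (9),

$$S_T/T\ge4^{-R}\big(d_T^2/(T+1)\big)^{1/T}.$$

Letting $T\to\infty$ proves (6).

For an unbiased scheme, take $\|H\|=1$, $\boldsymbol s=\boldsymbol 0$ and $\boldsymbol\zeta=\bar{\boldsymbol\xi}$. Now $\boldsymbol r_t$ has mean zero given all the $\boldsymbol\xi^p$. The three terms of $\boldsymbol u_t$ are again orthogonal, and the rest is unchanged. ∎

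### §2 Proof of Lemma B

Put $\Delta=\sqrt{(1+x+c)^2-4x}>0$, so that $Y=(1+x+c+\Delta)/2$. As $c$ runs from $0$ to $\infty$, $Y$ increases from $\max(1,x)$ to $\infty$. The integral form of $\varphi_c$ shows that it is positive and real-analytic on the circle. It also shows that $\langle\varphi_c\rangle$ decreases strictly from $\infty$ to $0$. So $c(\eta)$ is well defined and continuous.

Write $\Pi=z+\eta(1-z)^2$, $D=1-z+zZ$ and $F=1-\eta(1-z)Z$. Then $H=D/\Pi$ and $E=F/D$. Direct expansion gives

$$zF+\eta(1-z)D=\Pi,\qquad D-(1-z)F=\Pi Z.\tag{10}$$

On the circle $\Pi=z(1-x)$, and

$$\eta|D|^2-|F|^2=(\eta|Z|^2-1)(1-x)=\frac{|\Pi|^2}{Y-1}.\tag{11}$$

These identities hold for every $c>0$.

*Step 1: $D$ vanishes at the zeros of $\Pi$ in the closed disc.* For any $c>0$, let $G$ be the filter whose real part on the circle is $\varphi_c$. Then $G(0)=\langle\varphi_c\rangle$, and

$$\log(\sqrt\eta Z)=\frac\Pi zG-\eta\langle\varphi_c\rangle\Big(\frac1z-z\Big).\tag{12}$$

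Indeed, the poles on the right cancel, so both sides are filters. Both have real part $(1-x)\varphi_c$ on the circle.

Let $z_0$ be a zero of $\Pi$ in the closed disc, and put $q=(1+z_0)/(1-z_0)$. From $\eta(1-z_0)^2=-z_0$ we get $q^2=1-4\eta$, and (12) gives $\sqrt\eta Z(z_0)=e^{q\langle\varphi_c\rangle}$. On the other hand, $D(z_0)=0$ means $\sqrt\eta Z(z_0)=(1+q)/(2\sqrt\eta)=e^{qI(\eta)}$. Hence

$$D(z_0)=0\iff e^{q\langle\varphi_c\rangle}=e^{qI(\eta)},\tag{13}$$

which holds at $c=c(\eta)$.

*Step 2: $D$ has no other zeros in the open disc.*

Suppose $\eta<1/4$. Then $\Pi$ has one zero in the closed disc, which is simple and lies in $(-1,0)$. On the circle $x<1<\eta|Z|^2$, so $|zZ|>|1-z|$. By Rouché's theorem, $D$ has exactly one zero in the disc.

Suppose $\eta>1/4$. Then $\Pi$ has two simple zeros, both on the circle, and $q$ is imaginary. For $c>c(\eta)$,

$$0<|q|\langle\varphi_c\rangle<|q|I(\eta)=\arctan|q|<\pi/2 .$$

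By (11) and (13), $D$ has no zero on the circle for such $c$.

The function $\log(\eta|Z|^2)$ depends continuously on $c$ in the $C^1$ norm on the circle, and tends to $0$ in that norm as $c\to\infty$. So $D$ depends continuously on $c$, uniformly on the closed disc, and tends to $1-(1-\eta^{-1/2})z$. This limit has no zero in the closed disc. By the argument principle, $D$ has no zero in the disc for any $c>c(\eta)$. Since $D(0)=1$, Hurwitz's theorem gives the same in the open disc at $c=c(\eta)$.

Suppose $\eta=1/4$. Hurwitz's theorem with $\eta\downarrow1/4$ excludes zeros in the open disc. Here $\Pi$ has a double zero at $-1$ and $\langle\varphi_c\rangle=1$. By (12), $Z(-1)=2$ and $Z'(-1)=1$, so $D(-1)=D'(-1)=0$.

In all three cases $H=D/\Pi$ is a filter without zeros in the open disc. By (11) it has none on the circle. Since $H(0)=1/\eta$, it is minimum phase. By (10), $E=(1/H-\eta(1-z))/z$, which is therefore a filter. So is $K$.

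*Step 3: the identities.* Equations (10) and (11) give (7). At points of the circle where $x\ne1$, we have $(1-x)H=\bar zD$ and $(1-x)\overline K=-\overline D/\overline Z$. Substituting,

$$(1-x)a=Z-\frac{|1-z|^2}{\overline Z}=(1-x)\frac{ZY}{Y-x},$$

$$(1-x)(EH+\overline K)=\frac{(1-\bar z)(\eta|Z|^2-1)}{\overline Z}=(1-x)\frac{1-\bar z}{(Y-1)\overline Z}.$$

The factor $1-x$ cancels everywhere by continuity. The first line and (3) give (8). The second line and (7) give

$$(\eta-|E|^2)|H|^2+|EH+\overline K|^2=\frac1{Y-1}+\frac x{(Y-1)(Y-x)}=\frac1c .$$

For any filter $\tilde E$ we have $\langle\tilde EHK\rangle=0$, because $K(0)=0$. Hence

$$\big\langle(\eta-|\tilde E|^2)|H|^2+|\tilde EH+\overline K|^2\big\rangle=\eta\|H\|^2+\|K\|^2.\tag{14}$$

Taking $\tilde E=E$ shows that this value is $1/c$. ∎

### §3 Properties of $\rho$ and Proof of P3

Let $\tilde E$ be a filter with $d=\eta-|\tilde E|^2>0$ on the circle. Write $a=(1-(1-z)\tilde E)H+(1-z)(\tilde EH+\overline K)$. By Cauchy–Schwarz,

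$$\frac Y{c\eta}\le\Big(\frac{|1-(1-z)\tilde E|^2}d+|1-z|^2\Big)\Big(d|H|^2+|\tilde EH+\overline K|^2\Big).$$

The last factor has mean $1/c$ by (14). Jensen's inequality gives

$$\rho(\eta)\le\Big\langle\log\Big(\frac{|1-(1-z)\tilde E|^2}{\eta-|\tilde E|^2}+|1-z|^2\Big)\Big\rangle.\tag{15}$$

By (7), equality holds for $\tilde E=E$. Inserting the filter $E$ that belongs to a smaller $\eta$ shows that $\rho$ is strictly decreasing.

For $\tilde E=0$ the Cauchy–Schwarz step is strict near $z=1$, since $K(1)\ne0$. Also $1+\eta_u(\gamma)|1-z|^2=|\gamma+1-\gamma z|^2$. So (15) gives $\rho(\eta_u(\gamma))<\log(1+1/\gamma)$.

Finally, $Y>\max(1,x)$ and $\langle\log x\rangle=\log\eta$ give $\rho(\eta)>\max(0,-\log\eta)$. Thus the continuous function $\rho$ is a decreasing homeomorphism of $(0,\infty)$, and $\eta_*<\eta_u$.

*Asymptotics.* For a function $\psi$ of $x$,

$$\sqrt\eta\,\langle\psi\rangle=\frac1\pi\int_0^{2\sqrt\eta}\frac{\psi(\omega^2)\,d\omega}{\sqrt{1-\omega^2/(4\eta)}}.$$

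Fix $c$ and let $\psi$ be $\varphi_c$ or $\log(Y/x)$. Both are $O(x^{-1}\log x)$ at infinity and have at most a logarithmic singularity at $0$. Splitting the integral at $\omega=\sqrt\eta$ shows that $\sqrt\eta\langle\psi\rangle\to\frac1\pi\int_0^\infty\psi(\omega^2)\,d\omega$ as $\eta\to\infty$.

Substitute $\omega=\cot v\sqrt{c+\sin^2v}$ with $0<v<\pi/2$. Then

$$Y=1+\frac c{\sin^2v},\qquad\frac xY=\cos^2v,\qquad\frac{d\omega}\Delta=-\frac{dv}{\sqrt{c+\sin^2v}}.$$

Differentiating (3) gives $\partial_cY=Y/\Delta$, and hence $\partial_c\varphi_c=-1/(2c\Delta)$. Therefore

$$\int_0^\infty\varphi_c\,d\omega=\int_0^{\pi/2}\!\!\int_c^\infty\frac{du\,dv}{2u\sqrt{u+\sin^2v}}=\int_0^{\pi/2}\frac{\operatorname{arsinh}(\sin v/\sqrt c)}{\sin v}\,dv .$$

Integration by parts gives

$$\int_0^\infty\log(Y/x)\,d\omega=2\int_0^{\pi/2}\sqrt{c+\sin^2v}\,dv .$$

Since $\sqrt\eta\,I(\eta)\to\pi/4$, monotonicity in $c$ yields $c(\eta)\to c_\infty$ and then $\sqrt\eta\,\rho(\eta)\to\sqrt\kappa$. Equation (5) gives $\eta_*(\gamma)/\gamma^2\to\kappa$. ∎

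### §4 Proof of Lemma C

Let $V=UN/(1-z)=W(0)U/W$. We have $\widehat{\boldsymbol v}=A\boldsymbol g+N\boldsymbol e$, and $UA=1-(1-z)E$ by (7). Hence

$$\boldsymbol r=E\boldsymbol g-V\boldsymbol e.$$

On the circle $|1-z|^2+|U|^2=Y/\eta$, so

$$\|N\|^2+\|V\|^2=W(0)^2/\eta=e^{\rho(\eta)}=1+1/\gamma .$$

Given the inputs, the $\boldsymbol e_t$ are martingale differences. They are thus orthogonal to each other and to the inputs. The variance bound gives

$$\|\boldsymbol e\|_T^2\le\gamma\big(\|A\boldsymbol g\|_T^2+(\|N\|^2-1)\|\boldsymbol e\|_T^2\big)+\delta T.$$

All terms are finite by induction on $t$. Rearranging,

$$\|V\|^2\|\boldsymbol e\|_T^2\le\|A\boldsymbol g\|_T^2+\delta T/\gamma.\tag{16}$$

Orthogonality also gives

$$\|\boldsymbol r\|_T^2\le\|E\boldsymbol g\|_T^2+\|V\|^2\|\boldsymbol e\|_T^2.\tag{17}$$

By (7), $|E|^2+|A|^2=\eta$. Parseval's identity, applied to the input truncated at $T$, yields $\|E\boldsymbol g\|_T^2+\|A\boldsymbol g\|_T^2\le\eta\|\boldsymbol g\|_T^2$. Combining this with (16) and (17) proves the lemma. ∎

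### §5 Proofs of the Lower Bounds in Theorems 1–3

Put $\gamma=\gamma_R$, so that $4^R=1+1/\gamma$.

*The bound $\eta_*$.* Apply Lemma A with $M=0$ and the filters $H,K$ of Lemma B at $\eta=\eta_*(\gamma)$. By (8), $a$ is a minimum-phase filter times a positive function, so it has no zeros and winding number zero. Also $e^{\langle\log|a|^2\rangle}=4^R/c$. Letting $\epsilon\to0$,

$$\|H\|^2PJ+\|K\|^2\ge1/c=\eta\|H\|^2+\|K\|^2.$$

Hence $PJ\ge\eta_*(\gamma)$.

*The bound $\eta_u$.* Take $H=1/(\gamma+1-\gamma z)$, $K=-\gamma z$ and $M=\gamma H$. Then $a=\gamma+1-\gamma\bar z$ has positive real part, and the right side of (6) is $\gamma(\gamma+1)$. Since $\|H\|^2=1/(2\gamma+1)$, inequality (6) becomes

$$(1+\epsilon)PJ\ge\gamma(\gamma+1)-\frac{\gamma^2}{\epsilon P}.$$

Setting $\epsilon=1/\sqrt P$ gives the general bound. The unbiased form of Lemma A gives $PJ\ge\gamma(\gamma+1)$.

*The bound $\eta_m$.* Assume $J<\infty$. Let $\boldsymbol g_1\sim\mathcal N(0,\boldsymbol I/n)$ and $\boldsymbol g_{t+1}=\boldsymbol r_t/\sigma_t$, where $\sigma_t^2=\mathbb E\|\boldsymbol r_t\|_2^2$. Then $\boldsymbol r_T$ equals $\boldsymbol g_1\prod_{t<T}(1+1/\sigma_t)$ plus a function of the seed and the messages. These reveal at most $nTR$ bits about $\boldsymbol g_1$. The maximum-entropy bound gives

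$$\sigma_T\ge2^{-TR}\prod_{t<T}(1+1/\sigma_t).$$

Applied inductively to the input truncated at $T$, this also shows $0<\sigma_T<\infty$, so the input is well defined.

Since $J<\infty$, we have $\sigma_T^2=O(T)$. The function $y\mapsto\log(1+y^{-1/2})$ is convex and decreasing. Taking logarithms, dividing by $T$ and applying Jensen's inequality gives $\log(1+J^{-1/2})\le R\log2$. Thus $J\ge(2^R-1)^{-2}$. ∎

### §6 Proofs of the Upper Bounds in Theorems 1–3

Fix $R'<R$, $\gamma>\gamma_{R'}$ and $\delta>0$. We use a standard random spherical code. At each call, the seed supplies $2^{\lfloor nR'\rfloor}$ independent uniform unit vectors. The worker sends the index of the vector $\boldsymbol c$ with the largest inner product with $\boldsymbol v$.

By rotation invariance, $\mathbb E\boldsymbol c=m\boldsymbol v/\|\boldsymbol v\|_2$ for a constant $m$ when $\boldsymbol v\ne\boldsymbol 0$. For fixed $0<u<1$, the unit vectors with first coordinate at least $u$ have measure $(1-u^2)^{n/2+o(n)}$. Hence $\liminf_nm^2\ge1-4^{-R'}$.

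The worker also rounds $\|\boldsymbol v\|_2$ without bias to a neighboring multiple $\ell$ of $m\sqrt\delta$, and sends it in unary. The output $\ell\boldsymbol c/m$ is unbiased, with variance at most $(m^{-2}-1)\|\boldsymbol v\|_2^2+\delta$. For large $n$ this is a $(\gamma,\delta)$-compressor. Its expected message length is at most $nR'+O(1+\|\boldsymbol v\|_2)$.

Use it in Algorithm 1 or in either rule of the Example. By (16), or by the bounds in the Example, the compressor inputs satisfy $\|\boldsymbol v\|_T^2=O(T)$ with constants independent of $n$. So for large $n$ each scheme has rate $R$.

The costs are at most $\eta_*(\gamma)$, $\eta_u(\gamma)/P$ and $\eta_m(\gamma)$ respectively, up to terms that vanish with $\delta$. Let $\delta\to0$, $R'\to R$ and $\gamma\to\gamma_R$, and use continuity. ∎

### §7 Proof of Theorem 4

Constants below depend only on $\gamma$. Given all the losses, the $\boldsymbol e_t$ are still martingale differences. Hence $\mathbb E[\boldsymbol g_t^{\mathsf T}\boldsymbol e_s]=0$ for $t\le s$. For $t>s$, the point $\boldsymbol w_s$ is determined before $\boldsymbol e_s$ is drawn, so

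$$\big|\mathbb E[\boldsymbol g_t^{\mathsf T}\boldsymbol e_s]\big|=\big|\mathbb E[(\nabla f_t(\boldsymbol w_t)-\nabla f_t(\boldsymbol w_s))^{\mathsf T}\boldsymbol e_s]\big|\le\mu L\sum_{i=s}^{t-1}\mathbb E\big[\|\widehat{\boldsymbol g}_i\|_2\|\boldsymbol e_s\|_2\big].$$

At a fixed lag $j=t-s$, the sum over $t\le T$ is at most $\mu Lj\|\widehat{\boldsymbol g}\|_T\|\boldsymbol e\|_T$. Filter coefficients decay geometrically, and $\|\widehat{\boldsymbol g}\|_T=O(\|\boldsymbol g\|_T+\|\boldsymbol e\|_T)$. Therefore (16) and (17) hold with an extra term $O(\mu L)(\|\boldsymbol g\|_T^2+\|\boldsymbol e\|_T^2)$.

For small $\mu L$, the modified (16) gives $\|\boldsymbol e\|_T=O(\|\boldsymbol g\|_T)$. The first claim then follows as in §4.

For the second claim we use the virtual iterate of (Stich, Cordonnier, and Jaggi 2018), $\tilde{\boldsymbol w}_t=\boldsymbol w_t-\mu\boldsymbol r_{t-1}$. It obeys $\tilde{\boldsymbol w}_{t+1}=\tilde{\boldsymbol w}_t-\mu\boldsymbol g_t$. Smoothness and the inequality $2\boldsymbol a^{\mathsf T}\boldsymbol b\ge\|\boldsymbol b\|_2^2-\|\boldsymbol a-\boldsymbol b\|_2^2$ give

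$$\mathbb Ef(\tilde{\boldsymbol w}_{t+1})\le\mathbb Ef(\tilde{\boldsymbol w}_t)-\frac\mu2\mathbb E\|\nabla f(\boldsymbol w_t)\|_2^2+\frac{L^2\mu^3}2\mathbb E\|\boldsymbol r_{t-1}\|_2^2+\frac{L\mu^2B}2 .$$

Sum over $t$ and insert the first claim. ∎

## References

Abdi, A., and Fekri, F. 2020. Quantized compressive sampling of stochastic gradients for efficient communication in distributed deep learning. In *AAAI*.

Albasyoni, A.; Safaryan, M.; Condat, L.; and Richtárik, P. 2020. Optimal gradient compression for distributed and federated learning. *arXiv:2010.03246*.

Berg Thomsen, D.; Taylor, A.; and Dieuleveut, A. 2026. A tight theory of error feedback algorithms in distributed optimization. *arXiv:2605.31594*.

Böttcher, A., and Silbermann, B. 1999. *Introduction to Large Truncated Toeplitz Matrices*. Springer.

Dembo, A.; Cover, T. M.; and Thomas, J. A. 1991. Information theoretic inequalities. *IEEE Transactions on Information Theory* 37(6).

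Derpich, M. S., and Østergaard, J. 2012. Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources. *IEEE Transactions on Information Theory* 58(5).

Derpich, M. S.; Østergaard, J.; and Goodwin, G. C. 2008. The quadratic Gaussian rate-distortion function for source uncorrelated distortions. In *Data Compression Conference*.

Derpich, M. S.; Østergaard, J.; and Quevedo, D. E. 2008. Achieving the quadratic Gaussian rate-distortion function for source uncorrelated distortions. *arXiv:0801.1718*.

Karimireddy, S. P.; Rebjock, Q.; Stich, S. U.; and Jaggi, M. 2019. Error feedback fixes SignSGD and other gradient compression schemes. *arXiv:1901.09847*.

Kostina, V., and Hassibi, B. 2019. Rate-cost tradeoffs in control. *IEEE Transactions on Automatic Control* 64(11).

Malik, V.; Kostina, V.; and Hassibi, B. 2026. Rate-cost trade-offs in H-infinity control with initial state uncertainty. *arXiv:2609.21270*.

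Nair, G. N., and Evans, R. J. 2004. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization* 43(2).

Oohama, Y. 1998. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Transactions on Information Theory* 44(3).

Ordentlich, O., and Erez, U. 2015. Performance analysis and optimal filter design for sigma-delta modulation via duality with DPCM. *arXiv:1501.01829*.

Seide, F.; Fu, H.; Droppo, J.; Li, G.; and Yu, D. 2014. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*.

Stich, S. U.; Cordonnier, J.-B.; and Jaggi, M. 2018. Sparsified SGD with memory. In *NeurIPS*.

Stich, S. U., and Karimireddy, S. P. 2019. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. *arXiv:1909.05350*.

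Wagner, A. B.; Tavildar, S.; and Viswanath, P. 2008. Rate region of the quadratic Gaussian two-encoder source-coding problem. *IEEE Transactions on Information Theory* 54(5).

Zhang, N.; Tao, M.; Wang, J.; and Xu, F. 2022. Fundamental limits of communication efficiency for model aggregation in distributed learning: A rate-distortion approach. *arXiv:2206.13984*.
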